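\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,float}
\usepackage{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{define}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\A{{\mathbb{A}}}
\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\F{{\mathcal{F}}}
\def\C{{\mathcal{C}}}
\def\Relu{{\mathrm{Relu}}}
\def\AC{{\mathrm{AC}^0}}

\begin{document}

\title{Adversarial Parameters of Deep Neural Networks:\\ Inevitability and Provable Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An adversarial parameter attack changes the parameters of a DNN slightly, so that the network stays accurate but ceases to be robust. In this paper, we study when such an attack can be prevented, for fully connected ReLU networks in which every parameter may be changed by a small fixed ratio. For the Bernoulli model with $n$ features of strength $n^{-\alpha}$, $0<\alpha<1/2$, which one neuron classifies robustly, the smallest safe network with $L$ hidden layers is shown to have $\exp(\Theta(n^{\alpha/L}))$ neurons. At polynomial size, the least safe depth is $(\alpha+o(1))\ln n/\ln\ln n$. The lower bounds need no condition on the weights and extend to all tasks with weak independent features. For arbitrary data over a finite alphabet, the robustness that networks of constant depth and polynomial size can keep under all perturbations is shown to be that of $\AC$ circuits. If the classes are concentrated and the network is non-degenerate, any robustness beyond this level can be removed at almost no cost in accuracy. The proofs use a random perturbation which needs no data and turns each neuron, exactly in distribution, into a function of two order statistics.

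\vskip10pt\noindent
{\bf Keywords.} Adversarial parameter attack, provably safe DNN, adversarial accuracy, bounded-depth circuits, switching lemma.
\end{abstract}

\section{Introduction}

A deep neural network (DNN) used in a safety-critical system can be attacked through its inputs and through its parameters. A small change to an input may produce an adversarial sample~\cite{szegedy}. A small change to the stored parameters may cause chosen samples to be misclassified~\cite{liu,tyukin}.

Yu, Wang, and Gao~\cite{ywg} combined the two threats in the {\em adversarial parameter attack}. The attacker perturbs a robust network so that it still passes an accuracy test, but has adversarial samples near most inputs. In their experiments, changing each parameter of an adversarially trained network by at most $10\%$ lowered its adversarial accuracy from $49\%$ to $1\%$ and did not lower its accuracy. They proved that adversarial parameters exist under conditions on the weights and the data, suggested that such parameters are in a sense inevitable, and described provably safe DNNs as out of reach.

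Conditional existence theorems leave the designer free to look for a network that violates the conditions. The basic question therefore concerns the task. {\em For which tasks does every robust network have adversarial parameters, and how large must a network be in order to have none?} In this paper, the question is answered with matching lower and upper bounds, for the relative perturbations used in the experiments of~\cite{ywg}.

\subsection{Contributions}

We consider two classes and fully connected ReLU networks with inputs in $[0,1]^n$, $L$ hidden layers, and $N$ hidden neurons. Each parameter may be changed by a ratio $\gamma$, say $1\%$.

First, adversarial parameters are proved to be inevitable with no condition on the weights. Suppose that the features are independent given the label, and that each has strength at most $\tau$. If $\ln N+L\le c\,\tau^{-1/L}$, then {\em every} accurate network has an accurate perturbation for which almost all samples of one class have adversarial samples within Hamming distance $O(\sqrt{nL})$ (Theorem~\ref{th-1}). Before the attack, the robustness radius can be of order $\tau n$.

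Second, this bound is sharp. For the Bernoulli model we construct networks with $\ln N=O(\tau^{-1/L}+\ln (nL/\tau))$ which keep a radius of order $\tau n$ under all perturbations of ratio $10\%$ (Theorem~\ref{th-2}). This determines the size and the depth of the smallest safe networks (Corollary~\ref{cor-1}). In~\cite{ywg}, depth helps the attacker of a given network. For the designer, depth turns out to be the resource that buys safety, while width enters only through its logarithm.

Third, a characterization is given for arbitrary data over a finite alphabet. Networks of constant depth and polynomial size can keep a given robustness under all perturbations if and only if $\AC$ circuits achieve it, up to a factor $4$ in the error (Theorems~\ref{th-3} and~\ref{th-4}). On concentrated data, every non-degenerate network whose radius exceeds this level by more than the concentration radius has adversarial parameters (Theorem~\ref{th-5}). Finally, any network with binary inputs, integer parameters, and description size $s$ can be made safe at polynomial size by multiplying its depth by $O(\log s/\log\log s)$, and this factor is optimal (Corollary~\ref{cor-2}).

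\subsection{Related work}

{\bf Parameter perturbation attacks.}
The closest work is~\cite{ywg}. Its theorems for distributions assume that the samples lie in a subspace of low dimension, together with lower bounds on weights or gradients. For deep networks they control a gradient approximation of the robustness radius. Our theorems allow data of full support and arbitrary weights, concern true adversarial samples, and have converses. They do not contain the theorems of~\cite{ywg}, which keep the accuracy exactly and use other norms.

Certificates against weight perturbations of a given network appear in~\cite{weng,tsai}. Evans and Tanner~\cite{evans} compute the least perturbation of one layer that produces given outputs on given samples. Undetectable backdoors are planted during training in~\cite{gkvz,brv}, and in pre-trained networks satisfying margin and signal propagation conditions in~\cite{choudhary}. These works treat a given network or training procedure. We know of no earlier result showing that all networks below a certain size have adversarial parameters.

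{\bf Mathematical theories of adversarial samples.}
On concentrated data, a classifier with a noticeable error has adversarial samples near most inputs~\cite{gilmer,mdm}. This does not exclude robust classifiers, whose error may be exponentially small. We use this argument as our last step, after showing that an attacker can always create a small but noticeable error. The Bernoulli model was used to study robustness by Schmidt et al.~\cite{schmidt}.

{\bf Circuits and noisy computation.}
Circuits of imprecise threshold gates were studied by Hajnal et al.~\cite{hajnal}, and noisy binary networks in~\cite{zhou}. In our setting the activations are unbounded real numbers, and one perturbation has to serve for all inputs. Separating the classes of the Bernoulli model is known as the coin problem. Its complexity for AND/OR circuits of bounded depth is known~\cite{ow,amano,cgr,limaye}, and our exponent is the same. The circuit behind Theorem~\ref{th-2} is a layered version of the amplification in~\cite{valiant,ab,ow,amano}.

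Lemma~\ref{lem-switch} is a variant of the switching lemma of H{\aa}stad~\cite{hastad}. It is proved by Razborov's encoding~\cite{razborov} and is close to Kumar's lemma for gates that count up to $k$~\cite{kumar}. Estimating a sum from exponential clocks is a standard sketching method~\cite{cohen}. The new steps are to realize this estimator as a perturbation of the parameters (Lemma~\ref{lem-race}) and to convert a damaging perturbation into one that keeps the accuracy (Lemma~\ref{lem-stop}).

\section{Adversarial parameters}
\label{sec-def}

\subsection{Networks, tasks, and robustness}

Let $\A\subset[0,1]$ be a finite set of at least two feature values, such as gray levels, and let $X=\A^n$. A network $\F_\Theta:X\to\R$ with $L\ge1$ hidden layers is given by
\begin{equation}
\label{eq-dnn}
x_0=x,\qquad x_l=\Relu(W_lx_{l-1}+b_l)\in\R^{n_l}\ \ (l\in[L]),\qquad \F_\Theta(x)=W_{L+1}x_L+b_{L+1},
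\end{equation}
where $[L]=\{1,\ldots,L\}$. The parameters $\Theta=\{W_l,b_l\}_{l=1}^{L+1}$ are arbitrary real numbers. The {\em size} is $N=n_1+\cdots+n_L$. The label given to $x$ is $+1$ if $\F_\Theta(x)>0$ and $-1$ otherwise.

A {\em task} is a pair of distributions $D_+,D_-$ on $X$, one for each of two equally likely labels. Let $d$ be a metric on $X$. For a classifier $f:X\to\{\pm1\}$, a label $y$, and $r\ge0$, put
$$e_y^r(f)=D_y\{x\,:\, f(x')\ne y \hbox{ for some } x'\in X \hbox{ with } d(x,x')\le r\},\qquad e^r(f)=\max_y e_y^r(f).$$
We write $e^r(\Theta)$ when $f$ is the classifier of $\F_\Theta$. Thus $e^0\le\epsilon$ means that the accuracy is at least $1-\epsilon$ on both classes. If $e^r\ge1-\epsilon$, the adversarial accuracy at radius $r$ is at most $(1+\epsilon)/2$, which is essentially that of a constant classifier.

\subsection{Parameter perturbations}

For $0<\gamma<1$ and $\zeta\ge0$, the attacker may choose any parameters in
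$$B(\Theta,\gamma,\zeta)=\{\Theta'\,:\,|\theta_i'-\theta_i|\le\gamma|\theta_i|+\zeta \hbox{ for all } i\}.$$
For $\zeta=0$ this is the $L_{\infty,\gamma}$ perturbation of~\cite{ywg}. Our attacks work for {\em every} $\zeta>0$ and use it only to break ties. If no parameter is zero, $\zeta$ can be absorbed by enlarging $\gamma$ slightly.

\begin{define}
A parameter set $\Theta_a$ is {\em $(\eta,r)$-adversarial} if $e^0(\Theta_a)\le2\eta$ and $e^r(\Theta_a)\ge1-\eta$.
\end{define}

If $\F_\Theta$ is robust at radius $r$ and $\eta$ is small, such a set in $B(\Theta,\gamma,\zeta)$ is a set of adversarial parameters in the sense of~\cite{ywg}.

\begin{remark}
A theorem about all networks cannot use an absolute bound $\|\Theta'-\Theta\|_\infty\le\gamma$. Replacing $(W_l,b_l)$ by $(sW_l,s^lb_l)$ keeps all labels. If $\F_\Theta$ has no zero on $X$ and $s$ is large, no perturbation of absolute size $\gamma$ then changes a label. Relative perturbations are invariant under this rescaling.
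\end{remark}

\section{Algorithm}
\label{sec-alg}

All our attacks start from one random perturbation, which uses no samples. It gives each neuron one gain for its positive parameters and another for its negative parameters.

\begin{algorithm}[H]
\caption{Gain attack}
\label{alg-1}
\begin{algorithmic}
\REQUIRE The parameters $\Theta$, a ratio $\gamma\in(0,1)$, and an integer $t\ge1$.
\ENSURE A random parameter set $\Theta^g$.
\STATE Let $\kappa=\lceil12/\gamma^2\rceil$.
\FOR{each neuron $v$}
\STATE Let $k_v=\kappa t$ if $v$ is hidden, and $k_v=4\kappa$ if $v$ is the output.
\STATE Draw $\Gamma_v^+,\Gamma_v^-$ independently from the Gamma distribution of shape $k_v$ and rate $1$.
\STATE Among the incoming weights and the bias of $v$, multiply the positive ones by $g_v^+=k_v/\Gamma_v^+$ and the negative ones by $g_v^-=k_v/\Gamma_v^-$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call a gain {\em admissible} if it lies in $[1-\gamma,1+\gamma]$. This holds when $|\Gamma_v^\pm/k_v-1|\le\gamma/2$. By the Chernoff bound for the Gamma distribution, it fails with probability at most $2e^{-k_v\gamma^2/12}$. Hence
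\begin{equation}
\label{eq-gain}
\begin{array}{l}
P(\hbox{some hidden gain is not admissible})\le4Ne^{-t},\\[2pt]
P(\hbox{some output gain is not admissible})\le4e^{-4}<0.08.
\end{array}
\end{equation}
If all gains are admissible, then $\Theta^g\in B(\Theta,\gamma,0)$.

The full gain attack may destroy the accuracy, which a user would notice. To obtain adversarial parameters, we move from $\Theta$ toward $\Theta^g$ one layer at a time and stop just after a small error has appeared. Lemma~\ref{lem-stop} shows how to stop before the error becomes large. We make no claim about the running time of this second phase.

\section{Existence of adversarial parameters and of safe DNNs}
\label{sec-t}

The results are stated in this section and proved in section~\ref{sec-p}.

\subsection{Sharp bounds for tasks with weak features}
\label{sec-t1}

Here $d$ is the Hamming distance. Points at Hamming distance $r$ are at $L_p$ distance at most $r^{1/p}$.

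\begin{define}
For $\tau\in(0,1]$, a task is {\em $\tau$-weak} if $D_y=\nu_{y,1}\times\cdots\times\nu_{y,n}$ for both labels, and $|\nu_{+,i}(a)-\nu_{-,i}(a)|\le\tau(\nu_{+,i}(a)+\nu_{-,i}(a))$ for all $i\in[n]$ and $a\in\A$.
\end{define}

The basic example is the {\em Bernoulli model}, in which $\A=\{0,1\}$ and each feature equals $1$ with probability $(1+y\tau)/2$. If $\tau\sqrt n\to\infty$, a single neuron that takes the majority vote is robust up to radius $(1/2-o(1))\tau n$.

\begin{theorem}
\label{th-1}
There is an absolute constant $C$ with the following property. Let $\gamma\in(0,1)$ and $\eta\in(0,1/15]$. Consider a $\tau$-weak task in which each point has probability at most $\eta$ under $D_+$ and $D_-$. Let $\F_\Theta$ be any network \eqref{eq-dnn} with $e^0(\Theta)\le2\eta$ and
\begin{equation}
\label{eq-main}
\Big(\frac{C}{\gamma^2}\Big)^{L+1}\Big(\frac{\ln N+L\ln(2/\eta)}{\eta^2}\Big)^{L}\le\frac1\tau .
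\end{equation}
Then, for every $\zeta>0$, the set $B(\Theta,\gamma,\zeta)$ contains $(\eta,r)$-adversarial parameters with $r=2\sqrt{nL\ln(2/\eta)}$.
\end{theorem}

For fixed $\gamma$ and $\eta$, condition \eqref{eq-main} holds when $\ln N+L\le c\,\tau^{-1/L}$, where $c=c(\gamma,\eta)>0$. The next theorem shows that the order $\tau^{-1/L}$ is correct.

\begin{theorem}
\label{th-2}
Let $\A=\{0,1\}$, $L\ge1$, and $\beta\in(0,1/2]$. Let $\bar x$ be the mean of the coordinates of $x$ in a nonempty set $I\subseteq[n]$. There is a network $\F_\Theta$ with $L$ hidden layers of width
$$m=\big\lceil32\,n\,\beta^{-2}\exp(8\beta^{-1/L})\big\rceil$$
such that, for every $\Theta'\in B(\Theta,\frac1{10},\frac1{20m})$ and $y=\pm1$, the network $\F_{\Theta'}$ gives label $y$ to every $x$ with $y(\bar x-1/2)\ge\beta$.

In particular, for $I=[n]$ and $\beta=\tau/20$, all these $\Theta'$ satisfy $e^{0.4\tau n}(\Theta')\le\exp(-\tau^2n/200)$ in the Bernoulli model.
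\end{theorem}

\begin{cor}
\label{cor-1}
Fix $\alpha\in(0,1/2)$, $\gamma\in(0,1/10]$, and $\eta\in(0,1/15]$. Consider the Bernoulli model with $\tau=n^{-\alpha}$ and $n\to\infty$. Call $\F_\Theta$ {\em safe} if $e^0(\Theta)\le2\eta$ and, for some $\zeta>0$, there are no $(\eta,0.4\tau n)$-adversarial parameters in $B(\Theta,\gamma,\zeta)$.
\begin{enumerate}
\item For each fixed $L$, the least size of a safe network with $L$ hidden layers lies between $\exp(c\,n^{\alpha/L})$ and $\exp(c'n^{\alpha/L})$ for positive constants $c,c'$.
\item Safe networks of polynomial size exist with $\lceil\alpha\ln n/\ln\ln n\rceil$ hidden layers. For every fixed $\alpha'<\alpha$, they do not exist with at most $\alpha'\ln n/\ln\ln n$ hidden layers.
\end{enumerate}
\end{cor}

\begin{remark}
Below these thresholds, the attack lowers the radius from order $n^{1-\alpha}$ to order $\sqrt{nL}$, however the network was trained. For fixed depth and polynomial size, \eqref{eq-main} allows the vanishing ratio $\gamma=O(n^{-\alpha/(2L+2)}\sqrt{\ln n})$.
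\end{remark}

\subsection{A characterization for arbitrary tasks}
\label{sec-t2}

Now the task and the metric are arbitrary. A {\em circuit} consists of NOT gates and of AND and OR gates with unbounded fan-in. Its inputs are the tests ``coordinate $i$ of $x$ is at least $a$'', for $i\in[n]$ and $a\in\A$. Circuits of constant depth and polynomial size form the class $\AC$.

\begin{theorem}
\label{th-3}
For every $\A$, $L$, and $a\ge1$ there is a constant $b$ with the following property. Let $n\ge3$, let $(\ln n)^{-a}\le\gamma<1$, and let $\F_\Theta$ be any network with $L$ hidden layers and $N\le n^a$. Then there is a circuit $\C$ of depth at most $b$ and size at most $n^b$ such that, for every task, every metric, and every $r\ge0$,
$$e^r(\C)\le4\max_{\Theta'\in B(\Theta,\gamma,0)}e^r(\Theta').$$
\end{theorem}

The converse is elementary. Let $\delta_\A$ be the least distance between two elements of $\A$.

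\begin{theorem}
\label{th-4}
For every circuit $\C$ of depth $b$ and size $s$, there is a network $\F_\Theta$ with $2b+1$ hidden layers of width $O(s+n)$ such that every $\Theta'\in B(\Theta,\delta_\A/10,c/(s+n))$ gives the same labels as $\C$ on $X$. The constant $c>0$ and the implied constant depend only on $\A$.
\end{theorem}

\begin{remark}
Unperturbed ReLU networks of constant depth compute majority and parity, which are not in $\AC$~\cite{hastad}. By the two theorems, tolerance of a ratio $1/{\rm polylog}\,n$ reduces their power exactly to $\AC$. Such tolerance can then be raised to the constant $\delta_\A/10$, still at constant depth and polynomial size.
\end{remark}

\begin{cor}
\label{cor-2}
Let $\A=\{0,1\}$. Consider a network with $L$ hidden layers, size $N$, and integer parameters of at most $p$ bits, and put $s=n+N+p$. There is a network of size $s^{O(1)}$ with $O(L\log s/\log\log s)$ hidden layers which gives the same labels under all perturbations with $\gamma=1/10$ and $\zeta=s^{-O(1)}$. The factor $\log s/\log\log s$ is optimal already for $L=1$.
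\end{cor}

Theorem~\ref{th-3} allows perturbations that damage the accuracy. The next theorem shows that on concentrated data the attacker does not need them. For $j\in[L]$, let
$$Z_j(\Theta)=\{x\in X\,:\,x_j=0\}$$
be the set of inputs on which the {\em whole} $j$-th hidden layer vanishes.

\begin{theorem}
\label{th-5}
Let $\F_\Theta$, $\gamma$, and $b$ be as in Theorem~\ref{th-3}. Let $\epsilon\in(0,1/4)$, $r,\rho\ge0$, and $e^0(\Theta)\le2\epsilon$. Suppose that the following hold for both labels $y$.
\begin{description}
\item[$C_1$.] Each point has $D_y$-probability at most $\epsilon$. If $D_y(E)>\epsilon$, then $D_y\{x:d(x,E)\le\rho\}\ge1-\epsilon$.
\item[$C_2$.] No circuit of depth at most $b$ and size at most $n^b$ has $e^r\le4\epsilon$.
\item[$C_3$.] If $\Theta'\in B(\Theta,\gamma,0)$ and $e^0(\Theta')\le\epsilon$, then $D_y(Z_j(\Theta'))\le\epsilon$ for all $j\in[L]$.
\end{description}
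Then, for every $\zeta>0$, the set $B(\Theta,\gamma,\zeta)$ contains $(\epsilon,r+\rho)$-adversarial parameters.
\end{theorem}

\begin{remark}
Condition $C_3$ serves only to break ties. It holds, for instance, if each hidden layer has one neuron with nonnegative weights and a positive bias. If $C_2$ fails, Theorem~\ref{th-4} gives a network with $e^r\le4\epsilon$ under all perturbations of ratio $\delta_\A/10$. So, under $C_1$ and $C_3$, the radius that can be protected against adversarial parameters is the radius achievable in $\AC$, up to the additive term $\rho$ and the factor $4$ in the error.
\end{remark}

For independent binary features of unequal strengths, this radius can be computed at every depth.

\begin{cor}
\label{cor-3}
Let the features be independent, with feature $i$ equal to $1$ with probability $(1+y\mu_i)/2$ and to $0$ otherwise, where $\mu_i\in[0,1/2]$. Use the Hamming distance, and put $R(\tau)=\frac12\sum_i\max\{\mu_i-\tau,0\}$. Fix $\gamma,\epsilon\in(0,1/10]$. There is a constant $C$ such that the following hold for large $n$, $N\ge n^8$, and $L\le n$.
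\begin{enumerate}
\item Every network with $L$ hidden layers, size at most $N$, and $e^0\le2\epsilon$ that satisfies $C_3$ has $(\epsilon,r)$-adversarial parameters in $B(\Theta,\gamma,\zeta)$ for all $\zeta>0$, where $r=R((C\ln N)^{-L})+C\sqrt n$.
\item If $r=R((C^{-1}\ln N)^{-L})-C\sqrt n$ is positive, some network with $L$ hidden layers and size at most $N$ has $e^r\le\epsilon$ throughout $B(\Theta,\gamma,\frac1{20N})$.
\end{enumerate}
\end{cor}

In other words, safety costs each feature an amount $(\Theta(\ln N))^{-L}$ of its strength.

\section{Proofs for the theorems in section \ref{sec-t}}
\label{sec-p}

\subsection{Three lemmas}

We first describe the gain attack in another way. Regard the bias of a neuron $v$ as a weight on the constant input $1$, so that $v$ has weights $w_{vj}$ and inputs $h_j\ge0$. For each pair $(v,j)$, let $S_{vj1}<S_{vj2}<\cdots$ be the arrival times of an independent Poisson process of rate $1$. These processes are called the {\em clocks}. Let $T_v^\pm$ be the $k_v$-th smallest of the numbers
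\begin{equation}
\label{eq-keys}
\frac{S_{vji}}{|w_{vj}|\,h_j}\qquad(i\in[k_v],\ \pm w_{vj}>0,\ h_j>0),
\end{equation}
and let $T_v^\pm=\infty$ if there are none. The {\em race network} is computed layer by layer as in \eqref{eq-dnn}, with the pre-activation of $v$ replaced by $k_v/T_v^+-k_v/T_v^-$.

\begin{lemma}
\label{lem-race}
For each fixed $x\in X$, the values of all neurons have the same joint distribution in the race network as in $\F_{\Theta^g}$.
\end{lemma}
\begin{proof}
Use induction on the layers, and condition on the values of the earlier layers. Put $P_v^\pm=\sum_{j:\pm w_{vj}>0}|w_{vj}|h_j$. In $\F_{\Theta^g}$, the pre-activation of $v$ is $k_vP_v^+/\Gamma_v^+-k_vP_v^-/\Gamma_v^-$.

If all $i\ge1$ are allowed in \eqref{eq-keys}, these numbers are a superposition of independent Poisson processes, with total rate $P_v^\pm$. Its first $k_v$ points all have $i\le k_v$. So $T_v^\pm$ is distributed as $\Gamma_v^\pm/P_v^\pm$, also when $P_v^\pm=0$. Different pairs $(v,\pm)$ use disjoint clocks and are conditionally independent, as are the gains.
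\end{proof}

The lemma concerns one input at a time. This suffices, because for fixed $y$ the expected $D_y$-probability of an event is an average over single inputs.

A {\em $p$-restriction} of $z\in\{\pm1\}^n$ leaves each variable free with probability $p$ and otherwise fixes it to a uniform sign, independently. A {\em term} is a conjunction of literals on distinct variables. The empty term is always satisfied. Decision trees may have arbitrary values at their leaves.

\begin{lemma}
\label{lem-switch}
Let $U_1,U_2,\ldots$ be a finite list of terms with at most $w\ge1$ literals each. Let $\phi(z)$ be the index of the $k$-th term satisfied by $z$, or $\infty$ if fewer than $k$ are satisfied. Let $p\le1/2$ and let $t\ge1$ be an integer. The probability that, after a $p$-restriction, $\phi$ has no decision tree of depth less than $t$ is at most $\binom{k+t-1}{t}(16pw)^t$.
\end{lemma}
\begin{proof}
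Given a restriction $\omega$, compute $\phi$ by scanning the terms in order. Skip a term that is already falsified. Otherwise, query all of its unset variables. Stop once $k$ satisfied terms have been met.

If $\omega$ is bad, some path of this tree makes at least $t$ queries. Fix such a path and keep its first $t$ queries. They form nonempty blocks $Q_1,\ldots,Q_s$, made at terms $i_1<\cdots<i_s$, where the last block may be incomplete. Put $i_0=0$. Let $\pi_j$ be the answers on $Q_j$, and let $\sigma_j$ be the assignment to $Q_j$ that agrees with $U_{i_j}$. Let $a_j$ be the number of satisfied terms strictly between $i_{j-1}$ and $i_j$. The scan has not stopped before $i_s$, so $\sum_ja_j\le k-1$.

Encode $\omega$ by $\omega^*=\omega\sigma_1\cdots\sigma_s$ and the following advice. For each of the $t$ queries, record the position of the variable in its term, the answer, and whether it ends a block. Also record $(a_1,\ldots,a_s)$, padded with zeros to length $t$. There are at most $(4w)^t\binom{k+t-1}{t}$ values of the advice.

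The encoding is injective. Suppose that $i_{j-1}$ and $\omega_j=\omega\pi_1\cdots\pi_{j-1}\sigma_j\cdots\sigma_s$ are known, as they are for $j=1$. Each term strictly between $i_{j-1}$ and $i_j$ is decided by $\omega\pi_1\cdots\pi_{j-1}$, and so has the same status under $\omega_j$. The term $U_{i_j}$ is not falsified by $\omega_j$. Thus $U_{i_j}$ is the $(a_j+1)$-th term after $i_{j-1}$ that $\omega_j$ does not falsify. The advice now gives $Q_j$ and $\pi_j$, and hence $\omega_{j+1}$. At the end, freeing all the blocks recovers $\omega$.

Finally, $P(\omega)=(2p/(1-p))^tP(\omega^*)\le(4p)^tP(\omega^*)$. Summing over $\omega^*$ and the advice gives the bound.
\end{proof}

The third lemma stops an attack before the accuracy is lost. The difficulty is that a ReLU network can be constant on a large set, whose labels then all change at once.

\begin{lemma}
\label{lem-stop}
Let $\Theta^0$ and $\Theta^1$ differ only in layer $l\in[L+1]$, and let $e^r(\Theta^0)\le\epsilon<e^r(\Theta^1)$. Suppose that each point of $X$, and each set $Z_j(\Theta^0)$ with $j<l$, has probability at most $\eta$ under $D_+$ and $D_-$. Then, for every $\zeta>0$, there is a $\Theta_a$ within $L_\infty$ distance $\zeta$ of the segment $[\Theta^0,\Theta^1]$ such that $e^r(\Theta_a)>\epsilon$ and $e^0(\Theta_a)\le\epsilon+\eta$.
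\end{lemma}
\begin{proof}
{\em Generic parameters.} Call $\Theta$ generic if every level set of $\F_\Theta$ with at least two points lies in a single set $Z_j(\Theta)$. Generic parameters are dense. To see this, perturb $W_1,\ldots,W_{L+1}$ in turn, so that no row of $W_j$ is orthogonal to any of the finitely many nonzero differences $x_{j-1}-x'_{j-1}$ with $x,x'\in X$. Let $x\ne x'$ have the same output. Then $x_L=x_L'$. At the first $j$ with $x_j=x_j'$, the pre-activations differ in every coordinate, which forces $x_j=x_j'=0$. The two inputs agree from that layer on, so they have the same last vanishing layer. This holds for every pair in the level set.

{\em The margin.} Let $c_j(\Theta)$ be the output obtained from $x_j=0$. It depends only on the layers after $j$. Hence it is constant on the segment when $j\ge l$. Lower the output bias on the whole segment by a sufficiently small amount, less than $\zeta/3$. No label changes at either end. We may therefore assume that $\F_{\Theta^0}$ has no zero on $X$, and that $c_j\ne0$ for $l\le j\le L$. Define
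$$M_y(\Theta)=\max\Big\{\xi\in\R\,:\,D_y\big\{x:\min_{d(x,x')\le r}y\F_\Theta(x')<\xi\big\}\le\epsilon\Big\},\qquad M=\min_yM_y.$$
When $\F_\Theta$ changes by at most $u$ on $X$, so does $M_y$. Thus $M$ is continuous. Also, $M>0$ implies $e^r\le\epsilon$, so $M(\Theta^1)\le0$. Since $\F_{\Theta^0}$ has no zero, $M(\Theta^0)>0$.

Choose $\xi>0$ with $\xi<M(\Theta^0)$, $6\xi<\zeta$, and $2\xi<|c_j|$ for $l\le j\le L$. Some $\Theta^*$ on the segment has $M(\Theta^*)=\xi$. Take a generic $\Theta'$ within $\zeta/3$ of $\Theta^*$, and so close to it that
$$0<M(\Theta')<2\xi,\qquad |c_j(\Theta')|>2\xi\ \ (j\ge l),\qquad Z_j(\Theta')\subseteq Z_j(\Theta^*)=Z_j(\Theta^0)\ \ (j<l).$$
The inclusion is possible because positive activations stay positive under small changes.

{\em Changing the labels gradually.} Choose $y$ with $M_y(\Theta')<2\xi$. Use the output bias to form $\F_{\Theta'}-ys$, and let $s$ grow from $0$ to $2\xi$. At the start $e^r\le\epsilon$, and at the end $e_y^r>\epsilon$. Labels change only from $y$ to $-y$, so the error on class $-y$ does not grow. They change on one level set of $\F_{\Theta'}$ at a time, at levels of absolute value at most $2\xi$. Each such level set is a point or lies in some $Z_j(\Theta^0)$ with $j<l$, so it has probability at most $\eta$.

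Let $\Theta_a$ give the first of these labelings with $e_y^r>\epsilon$. The preceding labeling has $e_y^0\le e_y^r\le\epsilon$. Hence $e^0(\Theta_a)\le\epsilon+\eta$.
\end{proof}

\subsection{Proofs of Theorems \ref{th-1} and \ref{th-2}}

We first show that after the gain attack the network cannot separate the classes of a weak task. Put $K=16e^2(1+\kappa)$, so that $K\le1700/\gamma^2$.

\begin{lemma}
\label{lem-adv}
Consider a $\tau$-weak task. Let $Y$ be one of the random sets $\{x:\F_{\Theta^g}(x)>0\}$, $Z_1(\Theta^g),\ldots,Z_L(\Theta^g)$. Then
$$|\E\,D_+(Y)-\E\,D_-(Y)|\le2Ne^{-t}+2K\tau(2Kt)^L.$$
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-race}, we may work with the race network. Since the task is $\tau$-weak,
$$\alpha_{\pm,i}=\frac{\nu_{+,i}+\nu_{-,i}}2\pm\frac{\nu_{+,i}-\nu_{-,i}}{2\tau}$$
are probability distributions, and $\nu_{y,i}=\frac{1+y\tau}2\alpha_{+,i}+\frac{1-y\tau}2\alpha_{-,i}$. So a sample of $D_y$ can be drawn as follows. Draw $u_{\pm,i}\sim\alpha_{\pm,i}$ independently. Draw a $\tau$-restriction of $z\in\{\pm1\}^n$, and set all free variables to $y$. Let feature $i$ be $u_{z_i,i}$.

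Fix all $u_{\pm,i}$ and all clocks. It is enough to bound the probability that the event under consideration is a nonconstant function of $z$ after a $\tau$-restriction. Put
$$p_1=1/K,\qquad p_2=\cdots=p_L=1/(2Kt),\qquad q=\tau K(2Kt)^{L-1}.$$
If $q>1/2$, the claimed bound exceeds $1$. Otherwise, generate the $\tau$-restriction by applying independent restrictions with parameters $p_1,\ldots,p_L,q$ in turn.

Suppose that before stage $l$ each value in layer $l-1$ is computed by a decision tree of depth at most $w$, where $w=1$ for $l=1$ and $w=2t$ for $l>1$. This is true for the inputs. Fix a neuron $v$ of layer $l$ and a sign. For each $j$ with $w_{vj}$ of this sign, each $i\in[k_v]$, and each leaf of the tree for $h_j$ with value $h>0$, take the term describing that leaf. Give it the key $S_{vji}/(|w_{vj}|h)$, and sort the terms by their keys. This list does not depend on the restriction at stage $l$.

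Every $z$ reaches exactly one leaf of each tree. So the keys of the satisfied terms are the numbers \eqref{eq-keys}, and $T_v^\pm$ is determined by the index of the $k_v$-th satisfied term. By Lemma~\ref{lem-switch}, after stage $l$ it has a tree of depth less than $t$, except with probability
$$\binom{\kappa t+t-1}{t}\Big(\frac{16}K\Big)^t\le\Big(\frac{16e(1+\kappa)}K\Big)^t=e^{-t}.$$
If this holds for both signs, the value of $v$ has a tree of depth at most $2t$. Therefore, except with probability $2Ne^{-t}$, all hidden neurons have such trees after stage $L$.

For the last restriction, apply Lemma~\ref{lem-switch} with depth bound $1$. At the output neuron, each of $T^+$ and $T^-$ is nonconstant with probability at most $4\kappa\cdot16q\cdot2t$. The sum of the two probabilities is at most
$$256\kappa qt=128\kappa\tau(2Kt)^L\le2K\tau(2Kt)^L.$$
Layer $j$ vanishes exactly when none of the terms describing its positive leaves is satisfied. The same lemma with $k=1$ gives the smaller bound $32qt$ for this event.
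\end{proof}

We also need a standard consequence of McDiarmid's inequality~\cite{mcd}. For a product distribution $D$, the Hamming distance $d(x,E)$ deviates from its mean by $s$ or more in a given direction with probability at most $e^{-2s^2/n}$. Applying this in both directions gives
\begin{equation}
\label{eq-conc}
D(E)>\epsilon\quad\Longrightarrow\quad D\big\{x:d(x,E)\le\sqrt{2n\ln(1/\epsilon)}\big\}\ge1-\epsilon.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th-1}]
Put $\epsilon=(\eta/2)^{2L}$, so that $r=\sqrt{2n\ln(1/\epsilon)}$. By \eqref{eq-conc}, applied to the set of misclassified points of one class, it suffices to find $\Theta_a\in B(\Theta,\gamma,\zeta)$ with
\begin{equation}
\label{eq-window}
\epsilon<e^0(\Theta_a)\le2\eta.
\end{equation}
Suppose that there is none. In particular, $e^0(\Theta)\le\epsilon$.

Run Algorithm~\ref{alg-1} with $t=\lceil\ln(4N/\epsilon)\rceil\le3(\ln N+L\ln(2/\eta))$. Then $4Ne^{-t}\le\epsilon$. With $C=24\cdot1700$, condition \eqref{eq-main} gives $2K\tau(2Kt)^L\le\epsilon/2$. Thus the bound in Lemma~\ref{lem-adv} is at most $\epsilon$.

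Let $\Theta^{(l)}$ be obtained by applying the gains to layers $1,\ldots,l$ only, and let $\Theta^{(0)}=\Theta$. Write $Z_j=Z_j(\Theta^g)$, which equals $Z_j(\Theta^{(l)})$ for $l\ge j$. For $l\in[L+1]$, let $G_l$ be the event that all hidden gains are admissible and $D_\pm(Z_j)\le\eta$ for all $j<l$. Put $q_l=1-P(G_l)$. By \eqref{eq-gain}, $q_1\le\epsilon$.

Let $l\le L$. On $G_l$ we have $e^0(\Theta^{(l)})\le\epsilon$. Otherwise, take the first $j\le l$ with $e^0(\Theta^{(j)})>\epsilon$. Lemma~\ref{lem-stop} at radius $0$, applied to $\Theta^{(j-1)}$ and $\Theta^{(j)}$, would give parameters satisfying \eqref{eq-window}.

On $Z_l$, the network $\F_{\Theta^{(l)}}$ takes the constant value $c_l(\Theta)$. The corresponding label $y_l$ does not depend on the gains. Hence $D_{-y_l}(Z_l)\le\epsilon\le\eta$ on $G_l$, and $\E\,D_{-y_l}(Z_l)\le q_l+\epsilon$. By Lemma~\ref{lem-adv}, $\E\,D_{y_l}(Z_l)\le q_l+2\epsilon$. Markov's inequality now gives $q_{l+1}\le q_l+(q_l+2\epsilon)/\eta$. Consequently,
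$$q_{l+1}+2\epsilon\le\frac2\eta(q_l+2\epsilon),\qquad q_{L+1}\le3\epsilon(2/\eta)^L=3(\eta/2)^L\le0.1.$$

With probability at least $0.8$, the event $G_{L+1}$ holds and the output gains are admissible. In that case the same use of Lemma~\ref{lem-stop} shows that $e^0(\Theta^g)\le\epsilon$. For $Y=\{x:\F_{\Theta^g}(x)>0\}$ it follows that
$$\E\,D_+(Y)-\E\,D_-(Y)\ge0.8(1-2\epsilon)-0.2>\epsilon.$$
This contradicts Lemma~\ref{lem-adv}.
\end{proof}

The safe networks are built from {\em NOR neurons}, which have the form $\Relu(1-4\sum_{j\in J}h_j)$.

\begin{lemma}
\label{lem-nor}
Let $\gamma\le1/10$. Suppose that the values $h_j\ge0$ of the preceding layer satisfy $\zeta(1+\sum_jh_j)\le1/10$, and that $h_j\in\{0\}\cup[1/2,\infty)$ for $j\in J$. After any allowed perturbation, the NOR neuron has a value in $[0.8,1.2]$ if $h_j=0$ for all $j\in J$, and has value $0$ otherwise.
\end{lemma}
\begin{proof}
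The additive parts of the perturbation change the pre-activation by at most $0.1$. In the first case it therefore lies in $[0.9-0.1,\,1.1+0.1]$. In the second case it is at most $1.1-3.6/2+0.1<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-2}]
All hidden neurons will be NOR neurons. Since $n\le m$ and $(1+1.2m)/(20m)\le1/10$, Lemma~\ref{lem-nor} applies layer by layer. So the set of active neurons at each input does not depend on the perturbation.

Put $\lambda=4\beta^{-1/L}$ and $u_l=\beta^{1-l/L}$ for $0\le l\le L$. Then $\beta\le u_l\le1$ and $\lambda u_{l-1}=4u_l$. Put $\pi_0=1/2$ and $\pi_l=e^{-\lambda}$ for $l\ge1$. Let $f_0(x)=\bar x$, and let $f_l(x)$ be the fraction of active neurons in layer $l$. Say that layer $l$ is {\em high} at $x$ if $f_l\ge\pi_le^{u_l}$, and {\em low} if $f_l\le\pi_le^{-u_l}$. Layer $0$ is high if $\bar x\ge1/2+\beta$, and low if $\bar x\le1/2-\beta$.

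Suppose that the layers before $l$ have been chosen. For each neuron of layer $l$ independently, form $J$ from a Poisson number, of mean $\lambda/\pi_{l-1}$, of uniform draws from layer $l-1$. For $l=1$, the draws are from $I$. The neuron is active at $x$ with probability $\exp(-\lambda f_{l-1}(x)/\pi_{l-1})$.

For $u\in[0,1]$ we have $e^u\ge1+u$ and $e^{-u}\le1-u/2$. So this probability is at most $\pi_le^{-2u_l}$ if layer $l-1$ is high, and at least $\pi_le^{2u_l}$ if it is low. These bounds differ from $\pi_le^{-u_l}$ and $\pi_le^{u_l}$, respectively, by at least $\pi_l\beta/8$. By Hoeffding's inequality, layer $l$ fails to be low in the first case, or high in the second, with probability at most
$$\exp(-m\beta^2e^{-2\lambda}/32)\le e^{-n}<2^{-n}.$$
Hence one choice of layer $l$ works for all inputs.

Let the output be $(-1)^L\big(\frac{e^\lambda}m\sum_jh_j-1\big)$, where the sum is over layer $L$. Recall that $u_L=1$. After any perturbation, the expression in parentheses is at least $0.9\cdot0.8\,e-1.1-0.1>0$ if layer $L$ is high. It is at most $1.1\cdot1.2/e-0.9+0.1<0$ if layer $L$ is low. Since high and low alternate, the first assertion follows.

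In the Bernoulli model, $y(\bar x-1/2)$ has mean $\tau/2$. It is at least $0.45\tau$, except with probability $\exp(-\tau^2n/200)$. After a change of $0.4\tau n$ coordinates, it is still at least $\tau/20$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-1}]
For large $n$ and $L\le\ln n$, each point has probability at most $\eta$, and the radius in Theorem~\ref{th-1} is less than $0.4\tau n$. Therefore a safe network has $\ln N+L>c\,n^{\alpha/L}$. This gives the lower bound in part 1. If $L\le\alpha'\ln n/\ln\ln n$, it gives $\ln N+L>c(\ln n)^{\alpha/\alpha'}$, so $N$ is not polynomial.

Theorem~\ref{th-2} gives safe networks with $\ln N\le8(20n^\alpha)^{1/L}+O(\ln n)$. This is $O(n^{\alpha/L})$ for fixed $L$, and $O(\ln n)$ for $L=\lceil\alpha\ln n/\ln\ln n\rceil$.
\end{proof}

\subsection{Proofs of Theorems \ref{th-3}, \ref{th-4}, and \ref{th-5}}

We use two classical facts about circuits on $s$ input bits.
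\begin{description}
\item[(F1)] For each fixed $a$ and all $k\le(\log s)^a$, the test that at least $k$ bits equal $1$ has circuits of depth $O_a(1)$ and size $s^{O_a(1)}$~\cite{ab,fkps}.
\item[(F2)] There are circuits of depth $O(1)$ and size $s^{O(1)}$ which output $1$ if at least $0.55s$ bits equal $1$, and output $0$ if at most $0.45s$ do~\cite{ajtai,ab}.
\end{description}

\begin{proof}[Proof of Theorem \ref{th-3}]
Take $t=\lceil\ln(200N)\rceil$. By \eqref{eq-gain}, $\Theta^g\in B(\Theta,\gamma,0)$ with probability at least $0.9$. Moreover, $k=\max_vk_v=O((\ln n)^{2a+1})$.

Fix the clocks. We claim that the label of the race network is computed in $\AC$, with bounds independent of the clocks and the weights. Suppose that each neuron in layer $l-1$ takes at most $V_{l-1}$ values, where $V_0=|\A|$. By \eqref{eq-keys}, each $T_v^\pm$ in layer $l$ takes at most $(n+N+1)kV_{l-1}+1$ values. So $V_l$ can be taken to be the square of this number. Since $L$ is fixed, all $V_l$ are polynomial in $n$.

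For each neuron and each of its values, we build a wire indicating that the neuron takes this value. For the inputs, these wires come from the given tests. Let $u$ be a possible finite value of $T_v^\pm$. The event $S_{vji}\le u|w_{vj}|h_j$ is an OR of wires belonging to $h_j$. The event $T_v^\pm\le u$ says that at least $k_v$ of these events hold, among $i\in[k_v]$ and the $j$ of the given sign. It is computed by (F1), after padding with zeros to at least $n$ bits. These tests give indicators of the values of $T_v^+$ and $T_v^-$. Each wire of $v$ is an OR of ANDs of two such indicators. Each layer thus costs constant depth and polynomial size, which proves the claim.

Now take $s=O(n\ln|\A|)$ independent sets of clocks. By Hoeffding's inequality, a union bound over $X$, and Lemma~\ref{lem-race}, they can be chosen with the following property. For every $x$, the fraction of the $s$ race networks with positive output is within $0.05$ of $P(\F_{\Theta^g}(x)>0)$. Combine their circuits by (F2) to obtain $\C$. Then $\C(x)=y$ whenever $\F_{\Theta^g}$ gives label $y$ to $x$ with probability at least $0.6$.

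Suppose that $d(x,x')\le r$ and $\C(x')\ne y$. With probability more than $0.4-0.1$, the parameters $\Theta^g$ lie in $B(\Theta,\gamma,0)$ and do not give label $y$ to $x'$. Averaging over $x\sim D_y$ gives
$$\E\big[e_y^r(\Theta^g)\,{\bf 1}\{\Theta^g\in B(\Theta,\gamma,0)\}\big]\ge0.3\,e_y^r(\C),$$
and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-4}]
Write $\delta=\delta_\A$. Say that a neuron {\em represents} a Boolean function if, under every allowed perturbation, its value is $0$ where the function is false and lies in $[1/2,3/\delta]$ where it is true. All layers will have width $O(s+n)$. So $c$ can be chosen to make the condition on $\zeta$ in Lemma~\ref{lem-nor} hold in every layer.

Let $h$ be a coordinate of $x$, and let $\theta$ be the midpoint of two consecutive elements of $\A$. The pre-activations $\pm\frac2\delta(h-\theta)$ have absolute value in $[1,2/\delta]$. A perturbation changes them by at most $\frac\delta{10}\cdot\frac4\delta+\frac1{10}=\frac12$. Hence the first layer can represent all nonconstant input tests and their negations. Constants are represented by neurons with zero weights and bias $\pm1$.

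Suppose that a layer represents all gates up to some level of the circuit, together with their negations. NOR neurons with one input carry these pairs through the next two layers. For an OR gate of the next level, a NOR neuron represents its negation in each of those two layers. One more NOR neuron in the second layer, applied to the one in the first, represents the gate itself. AND gates are treated by De Morgan's law, and NOT gates need no new neurons.

Finally, output $4h-1$, where $h$ represents the output gate. After any perturbation, this is at most $-0.8$ if $h=0$, and at least $0.6$ if $h\ge1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-2}]
All activations are integers of $s^{O(1)}$ bits. Multiplication, iterated addition, and comparison have circuits of fan-in two, polynomial size, and logarithmic depth. So the label has such a circuit of size $s^{O(1)}$ and depth $O(L\log s)$. As in~\cite{csv}, cut it into slices of depth $\lceil\log_2\log_2s\rceil$. Within a slice, each gate depends on $O(\log s)$ earlier gates, and so is an OR of $s^{O(1)}$ terms. Now apply Theorem~\ref{th-4}. Optimality follows from Corollary~\ref{cor-1}, applied to the majority vote.
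\end{proof}

\begin{proof}[Proof of Theorem \ref{th-5}]
We first find $\Theta_a\in B(\Theta,\gamma,\zeta)$ with $e^r(\Theta_a)>\epsilon$ and $e^0(\Theta_a)\le2\epsilon$. If $e^r(\Theta)>\epsilon$, take $\Theta_a=\Theta$. Otherwise, Theorem~\ref{th-3} and condition $C_2$ give $\Theta'\in B(\Theta,\gamma,0)$ with $e^r(\Theta')>\epsilon$. Replace the layers of $\Theta$ by those of $\Theta'$ one at a time, and consider the first step at which $e^r$ exceeds $\epsilon$. Before this step, $e^0\le e^r\le\epsilon$. By $C_1$ and $C_3$, Lemma~\ref{lem-stop} applies with $\eta=\epsilon$ and gives $\Theta_a$.

Choose $y$ with $e_y^r(\Theta_a)>\epsilon$. Let $E$ be the set of points within distance $r$ of a point that is not given label $y$. Then $D_y(E)>\epsilon$. Condition $C_1$ and the triangle inequality give $e_y^{r+\rho}(\Theta_a)\ge1-\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-3}]
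For part 1, put $\tau=(C\ln N)^{-L}$ and $t=\lceil\ln(200N)\rceil$. Let $D'_\pm$ be the $\tau$-weak task with strengths $\min\{\mu_i,\tau\}$. For large $C$, the bound in Lemma~\ref{lem-adv} is at most $0.1$. So the two class errors of $\Theta^g$ on this task have expected sum at least $0.9$. The event $\Theta^g\notin B(\Theta,\gamma,0)$ contributes at most $0.2$ to this sum. Hence some $\Theta'\in B(\Theta,\gamma,0)$ has error at least $0.35$ under some $D_y'$.

Couple $D_y$ and $D_y'$ coordinate by coordinate, so that the expected distance is $R(\tau)$. By Hoeffding's inequality, the distance exceeds $r_0=R(\tau)+\sqrt n$ with probability at most $e^{-2}$. Thus $e^{r_0}(\Theta')\ge0.35-e^{-2}>\epsilon$ on the original task. This is all that the proof of Theorem~\ref{th-5} takes from Theorem~\ref{th-3} and $C_2$. Condition $C_1$ holds with $\rho=\sqrt{2n\ln(1/\epsilon)}$, by \eqref{eq-conc} and because each point has probability at most $(3/4)^n$. Part 1 follows.

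For part 2, apply Theorem~\ref{th-2} with $\beta=\max\{(\frac1{20}\ln N)^{-L},1/n\}$ and $I=\{i:\mu_i>2\beta\}$. The size is $Lm\le64n^4N^{0.4}\le N$. Under $D_y$, the quantity $|I|(y(\bar x-1/2)-\beta)$ has mean $R(2\beta)$, and changing one coordinate changes it by at most $1$. By Hoeffding's inequality, all perturbed networks have $e^r\le\epsilon$ for $r\le R(2\beta)-\sqrt{n\ln(1/\epsilon)/2}$. For $C\ge40$ we have $R(2\beta)\ge R((C^{-1}\ln N)^{-L})-1$. For large $C$, this proves the claim and also shows that $I$ is nonempty.
\end{proof}

\section{Conclusion}

Whether adversarial parameters can be avoided depends on the task and on the depth available. For tasks with weak features, they are inevitable below an explicit size, for all weights and so for all training methods. For the Bernoulli model, provably safe networks exist at a size whose logarithm is of the same order. At constant depth and polynomial size, the robustness that can be protected is that of $\AC$.

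The results have limits. They are asymptotic, the constants are large, and the dependence on $\gamma$ is not shown to be sharp. The attacker must be able to perturb different neurons independently, so weight sharing is not covered. Inputs and activations must be nonnegative. This is a real restriction: if the inputs of the Bernoulli model are recoded as $\pm1$ outside the attacker's reach, a linear classifier without bias keeps a radius of order $\tau n$. Finally, Theorem~\ref{th-5} is informative only when the concentration radius is small compared with the robustness radius, which need not be the case in the $L_\infty$ metric. It remains open to characterize safe networks with signed activations or shared weights, and to decide whether gradient training can find safe networks of the least depth.

\end{document}
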